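# An exact facet characterization of shattering inequalities for multivariate decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shattering inequalities are used in mixed-integer programming to decide which routings of a dataset can be realized by a multivariate decision tree. Michini and Zhou proved that they define facets of the convex hull of realizable routings under two assumptions: the inequality is written at the root, and the data are in general position. We remove both assumptions. For every dataset, depth and branch node, we compute the exact dimension of the face defined by each shattering inequality. This gives a necessary and sufficient facet condition that can be tested in polynomial time. Each shattering inequality that fails the test is implied by at most $p$ explicit facet-defining inequalities, where $p$ is the number of features. The facets so obtained are all the nontrivial facets whose datapoints have at most one affine dependency, up to scaling. Our main tool is a dimension formula for copying an inequality from a smaller tree to any node of a larger one.

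**Keywords:** optimal decision tree · shattering inequality · facet-defining inequality · Radon partition.

## 1 Introduction

A multivariate decision tree classifies a point by passing it through a sequence of hyperplane tests. Mixed-integer programming (MIP) models for training such trees [6, 7] have binary variables that record the nodes visited by each datapoint. For a tree of depth $D$, let $W_D$ be the convex hull of the routings that hyperplane tests can produce. Facets of $W_D$ are the strongest cuts available in these variables. Our aim is to determine exactly which shattering inequalities are facets, and what should replace the others.

**Related work.** Boutilier, Michini and Zhou [7] introduced shattering inequalities, each of which forbids a minimal nonseparable partition at one branch node. Alston and Hicks [1] later used them in other formulations. The closest work to ours, and the strongest facet result for these inequalities that we know of, is by Michini and Zhou [11]. They show that, in general position, all shattering inequalities define facets of $W_1$. They also show that the facets of $W_1$ other than variable bounds remain facets of $W_D$ when written at the root. These results do not cover the other $2^D-2$ branch nodes, and give only a sufficient condition for degenerate data. The recent convex hull results in [10, 12] concern tests on single features.

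Several of our ideas have precedents for other polytopes. Amaldi, Pfetsch and Trotter [2] obtain facets of the feasible subsystem polytope from irreducible infeasible subsystems. Chords are a classical obstruction to facets of cut polytopes [5] and of cycle polytopes of binary matroids [4]. Inequalities based on a point lying in the convex hull of other points appear in two-class classification [9]. Convex hulls obtained by deleting vertices of a polytope are studied in [3, 8].

**Our contributions.** Let $(I_L,I_R)$ be a minimal nonseparable partition and let $I=I_L\cup I_R$. A *chord* is a datapoint outside $I$ that lies in the affine hulls of two complementary subsets of $I$. It is *inner* if it also lies in the convex hull of $I$. Our main result, Theorem 4, gives the dimension of the face defined by every shattering inequality. In particular:

- At the root, the inequality defines a facet if and only if there is no chord.
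- At any other branch node, it defines a facet if and only if $|I_L|,|I_R|\ge2$ and there is no inner chord.

Data in general position have no chords, so the first statement contains the result of [11]. The second shows, for example, that with binary features *every* shattering inequality below the root defines a facet.

We derive this from Theorem 3, which extends the lifting theorem of [11] from depth one to any depth, from the root to any node, and from facets to nontrivial faces. We then replace the shattering inequalities that are not facets by explicit facets (Theorem 5 and Corollary 3), and prove a converse (Theorem 6). In general position, the converse lists all facets of $W_D$ that involve at most $p+2$ datapoints. We also show that, in general position, bounds and shattering inequalities describe $W_1$ exactly when there are at most $p+3$ datapoints (Theorem 2).

## 2 Problem setting

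We are given distinct points $x^1,\dots,x^N\in\mathbb R^p$ with labels $y^i\in[K]$. Repeated points always travel together and can be merged when studying $W_D$. For $A\subseteq[N]$, we write $\operatorname{conv}(A)$ and $\operatorname{aff}(A)$ for the convex and affine hulls of $\{x^k:k\in A\}$. The dataset is in *general position* if every set of at most $p+1$ datapoints is affinely independent. It is in *convex position* if no datapoint lies in the convex hull of the others, as is the case for subsets of $\{0,1\}^p$. Neither property is assumed unless stated.

The tree has branch nodes $\mathcal B=\{1,\dots,2^D-1\}$ and leaves $\mathcal L=\{2^D,\dots,2^{D+1}-1\}$. The children of $t$ are $2t$ and $2t+1$, and $\mathcal L(t)$ is the set of leaves of the subtree rooted at $t$.

**Realizable routings.** A *routing* is a map $r:[N]\to\mathcal L$. We identify it with the binary vector $w$ in which $w_{it}=1$ exactly when $r(i)\in\mathcal L(t)$. Routings are the vertices of the product of simplices $Q_D$ given by
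$$w\ge0,\qquad w_{i1}=1,\qquad w_{it}=w_{i,2t}+w_{i,2t+1}\qquad(i\in[N],\ t\in\mathcal B).\tag{1}$$

A *split* is an affine function $g$ on $\mathbb R^p$ that vanishes at no datapoint. It sends $x$ left if $g(x)>0$ and right if $g(x)<0$. Constant splits are allowed, and represent hyperplanes with all the data on one side. A routing is *realizable* if it is produced by a choice of splits at the branch nodes, and $W_D$ is the convex hull of these routings. For any choice of splits, the points of $\mathbb R^p$ that reach a given node form a convex set. A nonempty face of $W_D$ is *nontrivial* if no variable $w_{i\ell}$, $\ell\in\mathcal L$, vanishes identically on it.

Let $\mathcal I$ be the set of inclusion-minimal pairs $\pi=(I_L,I_R)$ of disjoint subsets of $[N]$ that no split separates. The *shattering inequality* of $\pi$ at $t\in\mathcal B$ is
$$\operatorname{sh}_t(\pi):=\sum_{k\in I_L}(1-w_{k,2t})+\sum_{k\in I_R}(1-w_{k,2t+1})-1\ \ge\ 0.\tag{2}$$
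Every nonseparable pair contains a minimal one, so a routing is realizable if and only if it satisfies all of (2).

We call $\pi$ a *singleton pair* if one of its sides has one element. If $(C,\{q\})\in\mathcal I$, then $x^q\in\operatorname{conv}(C)$, so $q$ reaches every node that all of $C$ reaches. Hence, for each node $s\ne1$, the *convexity inequality*
$$\operatorname{cv}_s(C,q):=\sum_{k\in C}(1-w_{ks})-(1-w_{qs})\ \ge\ 0\tag{3}$$
is valid for $W_D$. On $Q_D$ we have
$$\operatorname{sh}_t(C,\{q\})=\operatorname{cv}_{2t}(C,q)+(1-w_{qt}),\qquad \operatorname{sh}_t(\{q\},C)=\operatorname{cv}_{2t+1}(C,q)+(1-w_{qt}).\tag{4}$$

**Problem formulation.** The model of [7, 11] maximizes $\sum_{i,\ell}z_{i\ell}$ over realizable routings $w$ and binary vectors $c,z$ such that
$$\sum_{k\in[K]}c_{k\ell}=1,\qquad z_{i\ell}\le w_{i\ell},\qquad z_{i\ell}\le c_{y^i,\ell}\qquad(i\in[N],\ \ell\in\mathcal L).\tag{5}$$
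We work with $W_D$ and return to this model in Theorem 7.

## 3 Preliminaries

We compute the dimension of a face by finding all the equations it satisfies. For a matrix $\alpha\in\mathbb R^{[N]\times\mathcal L}$ and a routing $r$, put $\alpha(r)=\sum_i\alpha_{i,r(i)}$. For a nonempty face $F$ of $W_D$, let $E(F)$ be the space of matrices $\alpha$ such that $\alpha(r)$ is constant over the routings in $F$. The leaf variables determine $w$, so $\dim F=N|\mathcal L|-\dim E(F)$. The space $E(F)$ contains the $N$-dimensional space $E_0$ of matrices with constant rows.

The first lemma is the perturbation argument of [11, Lemmas 3 and 4], stated for an arbitrary open set.

**Lemma 1.** *Let $G$ be an open set of affine functions, one of which vanishes at $x^i$. Then $G$ contains two splits that send $i$ to opposite sides and agree on all other datapoints.*

*Proof.* Let $H$ be the space of affine functions vanishing at $x^i$. For $k\ne i$, those that also vanish at $x^k$ form a proper subspace of $H$. The nonempty relatively open set $G\cap H$ therefore contains a function $g$ that vanishes at no other datapoint. Take $g\pm\varepsilon$ for small $\varepsilon>0$. □

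**Lemma 2.** *Let $F$ be a face of $W_D$ and $u$ a node. Suppose that the splits outside the subtree of $u$ can be fixed so that $i$ reaches $u$ and every choice of the remaining splits gives a routing in $F$. Then row $i$ of every $\alpha\in E(F)$ is constant on $\mathcal L(u)$.*

*Proof.* Let $\ell\ne\ell'$ be leaves in $\mathcal L(u)$ with lowest common ancestor $s$. Use constant splits to lead from $u$ to $s$, and from the children of $s$ to $\ell$ and $\ell'$. At $s$, use the two splits of Lemma 1, with $G$ the set of all affine functions. The resulting routings lie in $F$ and differ only in sending $i$ to $\ell$ or to $\ell'$. Thus $\alpha_{i\ell}=\alpha_{i\ell'}$. □

Taking $F=W_D$ and $u=1$ gives $E(W_D)=E_0$, which recovers $\dim W_D=N(|\mathcal L|-1)$ from [11]. Consequently,
$$\operatorname{codim}F:=\dim W_D-\dim F=\dim E(F)-N.\tag{6}$$
If $F$ is a facet, all matrices in $E(F)\setminus E_0$ have the same set of nonconstant rows. We call this set the *support* of $F$.

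Next we recall the standard description of $\mathcal I$. Put $\bar x=(x,1)$, and regard affine functions on $\mathbb R^p$ as linear functions on $\mathbb R^{p+1}$. A *dependency* is a vector $\mu$ with $\sum_k\mu_k\bar x^k=0$. A *circuit* is a minimal affinely dependent subset of $[N]$. It has between $3$ and $p+2$ elements and supports a unique nonzero dependency up to scaling.

**Lemma 3.** *A disjoint pair $(I_L,I_R)$ belongs to $\mathcal I$ if and only if $I=I_L\cup I_R$ is a circuit with a dependency that is positive on $I_L$ and negative on $I_R$.*

*Proof.* By Gordan's theorem, the pair is nonseparable exactly when some nonzero dependency supported in $I$ is nonnegative on $I_L$ and nonpositive on $I_R$. This gives sufficiency. For a minimal pair, every such dependency has support $I$. If $I$ supported a second, linearly independent dependency, adding a suitable multiple of it would create a zero entry without reversing any sign. Hence $I$ is a circuit. □

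Given $\pi=(I_L,I_R)\in\mathcal I$, we use the following notation throughout. Let $\mu$ be the dependency in Lemma 3, and put
$$v_k=\mu_k\bar x^k,\qquad v(A)=\sum_{k\in A}v_k.$$
Up to scaling, $v(I)=0$ is the only linear relation among the $v_k$. The *Radon point* of $\pi$ is the point $\rho$ for which $\bar\rho$ is a positive multiple of $v(I_L)=-v(I_R)$. It lies in $\operatorname{conv}(I_L)\cap\operatorname{conv}(I_R)$. For $j\in I$, let
$$P_j=\operatorname{conv}(I\setminus\{j\}),\qquad G_j=\{g:\ g(v_k)>0\text{ for all }k\in I\setminus\{j\}\}.$$
The set $G_j$ is open and nonempty, and its members satisfy $g(v_j)<0$. Its splits are precisely those that place every point of $I$ except $j$ as $\pi$ prescribes.

**Definition 1.** *A datapoint $m\notin I$ is a* chord *of $\pi$ if $x^m\in\operatorname{aff}(A)\cap\operatorname{aff}(B)$ for some partition $I=A\cup B$. A chord is* inner *if $x^m\in\operatorname{conv}(I)$.*

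**Lemma 4.** *Let $\pi\in\mathcal I$. The following hold, where $m$ denotes a datapoint outside $I$.*

1. *The datapoint $m$ is a chord if and only if $\bar x^m=\theta\,v(A_m)$ for some $\theta>0$ and $A_m\subseteq I$. The set $A_m$ is unique, and both $A_m$ and $B_m=I\setminus A_m$ have at least two elements. A split in $G_j$ sends the chord $m$ left if $j\in B_m$ and right if $j\in A_m$.*
2. *If $m$ is not a chord, then some function in some $G_j$ vanishes at $x^m$.*
3. *Let $m$ be a chord. For $j\in B_m$, we have $x^m\in P_j$ if and only if $A_m\subseteq I_L$. For $j\in A_m$, we have $x^m\in P_j$ if and only if $B_m\subseteq I_R$. The chord is inner if and only if at least one of these two inclusions holds.*
4. *We have $\bigcap_{j\in I}P_j=\{\rho\}$. The point $\rho$ is a datapoint if and only if $\pi$ is a singleton pair or $\rho$ is an inner chord.*

*Proof.* (1) Suppose $x^m\in\operatorname{aff}(A)\cap\operatorname{aff}(B)$. Express $\bar x^m$ in the vectors $v_k$, $k\in A$, and also in the vectors $v_k$, $k\in B$. The difference of the two expressions is a multiple of the relation $v(I)=0$. Hence $\bar x^m=\theta v(A)=-\theta v(B)$ with $\theta\neq0$, and we name the parts so that $\theta>0$. Conversely, these equalities put $x^m$ in both affine hulls.

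The coefficients of $\bar x^m$ in $(v_k)_{k\in I}$ are unique up to an additive constant, and $A_m$ is the set where they are largest. A part with one element would make two datapoints equal. Finally, if $g\in G_j$, then $g(v(A_m))>0$ for $j\in B_m$, and $g(v(B_m))>0$ for $j\in A_m$.

(2) If $\bar x^m$ is outside the span of the $v_k$, we can prescribe $g$ freely on $\bar x^m$ and on the $v_k$ with $k\ne j$. Otherwise write $\bar x^m=\sum_k\gamma_kv_k$. The coefficients are not all equal, since $\bar x^m\ne0$. By part 1, they do not take exactly two values. So some $\gamma_j$ lies strictly between the smallest and the largest, and
$$\bar x^m=\sum_{k\ne j}(\gamma_k-\gamma_j)v_k$$
has coefficients of both signs. We can therefore choose positive values $g(v_k)$, $k\neq j$, for which $g(x^m)=0$.

(3) For $j\in B_m$, the barycentric coordinates of $x^m$ with respect to the simplex $P_j$ are $\theta\mu_k$ on $A_m$ and zero elsewhere. For $j\in A_m$, they are $-\theta\mu_k$ on $B_m$ and zero elsewhere. This proves the first two statements. The third follows because $\operatorname{conv}(I)=\bigcup_jP_j$ by Carathéodory's theorem.

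(4) A point with $\bar x=\sum_k\gamma_kv_k$ lies in $P_j$ exactly when $\mu_k(\gamma_k-\gamma_j)\ge0$ for all $k$. This holds for every $j$ exactly when $\gamma$ attains its maximum throughout $I_L$ and its minimum throughout $I_R$, that is, when $x=\rho$.

If one side of $\pi$ is $\{q\}$, then $\rho=x^q$. If $\rho=x^q$ with $q\in I$, then $x^q$ lies in the convex hull of the opposite side, so by minimality its own side is $\{q\}$. If $\rho=x^m$ with $m\notin I$, then $m$ is an inner chord by definition. □

For rational data, parts 1 and 3 recognize chords and inner chords in polynomial time: solve $\bar x^m=\sum_k\gamma_kv_k$, test whether $\gamma$ takes exactly two values, and inspect the resulting partition. The last lemma shows how a chord decomposes an inequality.

**Lemma 5.** *Let $m$ be a chord of $\pi$, and put $A=A_m$ and $B=B_m$. Then the pairs*
$$\pi'=\bigl(A\cap I_L,\ (A\cap I_R)\cup\{m\}\bigr),\qquad \pi''=\bigl((B\cap I_L)\cup\{m\},\ B\cap I_R\bigr)$$
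*belong to $\mathcal I$, and the following identities hold on $Q_D$.*

1. $\operatorname{sh}_1(\pi)=\operatorname{sh}_1(\pi')+\operatorname{sh}_1(\pi'')$.
2. *If $A\subseteq I_L$, then $\operatorname{sh}_t(\pi)=\operatorname{cv}_{2t}(A,m)+\operatorname{sh}_t(\pi'')$.*
3. *If $B\subseteq I_R$, then $\operatorname{sh}_t(\pi)=\operatorname{sh}_t(\pi')+\operatorname{cv}_{2t+1}(B,m)$.*
4. *If $\pi=(C,\{q\})$, then $A\subseteq C$ and $\operatorname{cv}_s(C,q)=\operatorname{cv}_s(A,m)+\operatorname{cv}_s((C\setminus A)\cup\{m\},q)$.*

*Proof.* The sets $A$ and $B$ are affinely independent. The relations $\theta v(A)-\bar x^m=0$ and $\theta v(B)+\bar x^m=0$ thus show that $A\cup\{m\}$ and $B\cup\{m\}$ are circuits with the stated signs. In part 4, $q\in A$ would give $B\subseteq I_L$, and $\bar x^m=-\theta v(B)$ would have a negative last coordinate. Identity 1 follows from $w_{m2}+w_{m3}=1$. In the other identities the terms involving $m$ cancel. □

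Both new circuits are smaller than $I$. In general position all circuits have $p+2$ elements, so there are no chords.

## 4 Faces defined by shattering inequalities for depth 1 trees

In this section $D=1$. For $\pi\in\mathcal I$, let $\omega(k)=3$ for $k\in I_L$ and $\omega(k)=2$ for $k\in I_R$. Thus $\omega(k)$ is the leaf at which $k$ is misplaced.

**Theorem 1.** *Let $F$ be the face of $W_1$ defined by $\operatorname{sh}_1(\pi)\ge0$. Then $F$ is nontrivial and satisfies*
$$\sum_{k\in I}w_{k,\omega(k)}=1,\qquad w_{m3}-\sum_{k\in A_m}w_{k,\omega(k)}=0\quad\text{for every chord }m.\tag{7}$$
*The coefficient matrices $\alpha^0$ and $\alpha^m$ of these equations form a basis of $E(F)$ modulo $E_0$. In particular, the codimension of $F$ is one plus the number of chords.*

*Proof.* The routings in $F$ are those produced by a split in some $G_j$. We say that such a routing has *type* $j$. Every type occurs. In a routing of type $j$, we have $w_{k,\omega(k)}=1$ only for $k=j$, so (7) follows from Lemma 4(1).

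Each point of $I$ and each chord reaches both leaves as the type varies. For any other datapoint $i$, Lemmas 4(2) and 1 give two routings in $F$ that differ only at $i$. Hence $F$ is nontrivial, and row $i$ of every matrix in $E(F)$ is constant for these remaining datapoints.

Let $\alpha\in E(F)$. Subtracting multiples of the $\alpha^m$, we make the rows of all chords constant. Subtracting an element of $E_0$, we then make all entries zero except the entries $\alpha_{k,\omega(k)}$, $k\in I$. Now $\alpha(r)=\alpha_{j,\omega(j)}$ for a routing of type $j$. These entries are therefore equal, and $\alpha$ is a multiple of $\alpha^0$.

The listed matrices are independent modulo $E_0$, because $\alpha^m$ is the only one whose row $m$ is nonconstant, and $\alpha^0\notin E_0$. □

In general position every shattering inequality thus defines a facet of $W_1$, as shown in [11]. We now determine when there are no other nontrivial facets. The obstruction used below is of the kind expressed by the star inequalities of [8].

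**Theorem 2.** *Suppose that the dataset is in general position. Then (1) and (2) describe $W_1$ if and only if $N\le p+3$.*

*Proof.* The description is exact if and only if the polytope given by (1) and (2) is integral. For $N\le p+1$ this polytope is a cube. For $N=p+2$, after complementing variables, it is $\{u\in[0,1]^N:1\le\sum_ku_k\le N-1\}$, which is integral. In the remaining cases we use the fact that a nonzero dependency has at least $p+2$ nonzero entries.

*Case 1 ($N=p+3\geq 4$).* The dependencies form a plane, and a nonzero dependency has at most one zero entry. Start from a dependency $\mu$ with no zero entry and rotate it in this plane. During a half-turn the entries change sign one at a time, and during the next half-turn they do so again in the same order. Number the datapoints in this order. By Lemma 3, the $2N$ moments at which an entry vanishes give all the pairs in $\mathcal I$.

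For the initial $\mu$, put $u_k=w_{k3}$ if $\mu_k>0$ and $u_k=w_{k2}$ otherwise. Put $u_{k+N}=1-u_k$, with indices modulo $2N$. The polytope is given by the cyclically symmetric system
$$0\le u_k\le1,\qquad\delta_k:=u_{k+1}+\dots+u_{k+N-1}\ge1.$$
Let $u$ be a vertex, and call $k$ *tight* if $\delta_k=1$. For $1\le d\le N$, the sum $\delta_k+\delta_{k+d}$ contains $d-1$ complementary pairs $u_i+u_{i+N}=1$. So tight indices are at cyclic distance at most $3$.

Suppose that two of them are at distance $3$, say $0$ and $3$. Then
$$2=\delta_0+\delta_3=2+(u_3+\dots+u_{N-1})+(u_4+\dots+u_N),$$
so $u_3=\dots=u_N=0$. Now $\delta_1\ge1$ gives $u_2=1$, and $\delta_0=1$ gives $u_1=0$. Thus $u$ is integral.

Otherwise, since $2N\ge8$, the tight indices lie among three consecutive ones. As $\delta_0+\delta_2\ge1+\delta_1$, the middle index is tight whenever both outer ones are. After a shift, either no index is tight, or $1$ is tight and all tight indices lie in $\{0,1,2\}$. The tight equations are then equivalent to a subsystem of
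$$u_2+\dots+u_N=1,\qquad u_1-u_N=0,\qquad -u_1-u_2=-1.$$
Every column has at most one $+1$ and at most one $-1$. The matrix is totally unimodular, so $u$ is integral.

*Case 2 ($N\ge p+4$).* Choose $J\subseteq[N]$ with $|J|=p+4\ge5$. The dependencies supported in $J$ form a three-dimensional space. In its projective plane, the equations $\mu_k=0$, $k\in J$, define distinct lines, no three of them concurrent.

Some cell of this arrangement has $n\ge5$ sides. Indeed, any five of the lines are tangent to a nondegenerate conic, whose interior lies in a cell bounded by all five. A further line either misses an $n$-gonal cell or cuts it into two cells with $n+4$ sides in total. If $n\geq5$, one of these has at least five sides.

Take $\mu$ inside such a cell, and let $M\subseteq J$ index its $n$ sides. Define $u_k$ from $\mu$ as in Case 1 for $k\in J$, and put $u_k=w_{k2}$ for $k\notin J$. The sign pattern of $\mu$, and each pattern obtained by reversing one sign in $M$, belongs to a dependency and so is nonseparable. Hence every point of $W_1$ with $u=0$ on $J\setminus M$ satisfies $\sum_{k\in M}u_k\ge2$. Since $n/(n-2)<2$, the point
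$$u_k=\tfrac1{n-2}\ \ (k\in M),\qquad u_k=0\ \ (k\in J\setminus M),\qquad u_k=\tfrac12\ \ (k\notin J)$$
is not in $W_1$.

However, this point satisfies (2). Each term in the sums of (2) is $u_k$ or $1-u_k$, so it is at least $1/(n-2)$ on $M$ and equals $1/2$ outside $J$. A circuit has $p+2$ elements. If it has two or more elements outside $J$, they contribute at least $1$. If it has exactly one, it contains at least $n-3$ elements of $M$, and $\frac12+\frac{n-3}{n-2}\ge1$. If it has none, it contains at least $n-2$ elements of $M$. □

## 5 Facets at every node of arbitrary depth trees

Let $1\le d\le D$, and let $\mathcal L_d$ be the set of leaves of the depth $d$ tree. Consider a valid inequality
$$\sum_{i\in[N]}\sum_{\ell\in\mathcal L_d}a_{i\ell}w_{i\ell}\le\beta\tag{8}$$
that defines a nontrivial face $F$ of $W_d$. Using the equations in (1), we normalize it so that every row of $a$ has minimum zero.

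Let $t$ be a node of the depth $D$ tree with at least $d$ levels below it. For $\ell\in\mathcal L_d$, let $t\circ\ell=2^d(t-1)+\ell$ be the descendant of $t$ in position $\ell$. The *copy* of (8) at $t$ is
$$\sum_{i\in[N]}\sum_{\ell\in\mathcal L_d}a_{i\ell}w_{i,t\circ\ell}\le\beta.\tag{9}$$

Below the root, a datapoint may be diverted before it reaches $t$. The following sets record when this can happen while (9) stays tight. For a routing $r$ of the depth $d$ tree and a datapoint $i$, put
$$T(r)=\{k:a_{k,r(k)}>0\},\qquad X_i=\{r(i):\ r\text{ a routing in }F,\ x^i\notin\operatorname{conv}(T(r))\}.$$
We call $i$ *trapped* if $X_i=\emptyset$, that is, if $x^i\in\operatorname{conv}(T(r))$ for every routing $r$ in $F$. Let $\kappa$ be the number of trapped datapoints, and let
$$E^*(F)=\{\alpha\in E(F):\ \text{row }i\text{ of }\alpha\text{ is constant on }X_i\text{ for every }i\}.$$

**Theorem 3.** *Inequality (9) is valid for $W_D$ and defines a nonempty face $F^t$. We have $\operatorname{codim}F^1=\operatorname{codim}F$, and for $t\ne1$,*
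$$\operatorname{codim}F^t=\dim E^*(F)-N+\kappa\,\bigl(|\mathcal L|-|\mathcal L(t)|\bigr).$$

*Proof.* Fix splits at all branch nodes. Applying the splits in the first $d$ levels of the subtree of $t$ to the whole dataset gives a realizable routing $r$ of depth $d$, which we call the *local routing*. The left-hand side of (9) is the sum of $a_{i,r(i)}$ over the datapoints that reach $t$. It is at most $a(r)\le\beta$. So (9) is valid, and

$(*)$ equality holds if and only if $r\in F$ and all of $T(r)$ reaches $t$.

Sending all the data to $t$ shows that $F^t\ne\emptyset$.

Let $\alpha\in E(F^t)$. Given $i$ and $\ell\in\mathcal L_d$, nontriviality provides a routing $r\in F$ with $r(i)=\ell$. Send all the data to $t$ and use $r$ as the local routing. By Lemma 2, row $i$ of $\alpha$ is constant on $\mathcal L(t\circ\ell)$. Call its value there $\alpha'_{i\ell}$. Sending all the data to $t$ and letting $r$ range over $F$ shows that $\alpha'\in E(F)$.

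If $t=1$, then $\alpha'$ determines $\alpha$. By $(*)$, every $\alpha'\in E(F)$ arises in this way. The first assertion follows from (6). From now on let $t\ne1$.

*Claim 1.* If $r\in F$ and $x^i\notin\operatorname{conv}(T(r))$, then $\alpha_{i\ell}=\alpha'_{i,r(i)}$ for every $\ell\in\mathcal L\setminus\mathcal L(t)$.

*Proof of claim.* Let $s$ be the lowest common ancestor of $\ell$ and $t$. The affine functions that are positive on $T(r)$ form an open set. By the separation theorem, one of them vanishes at $x^i$. Take the two splits given by Lemma 1 and use them in turn at $s$, with signs chosen so that $T(r)$ moves toward $t$. Use constant splits to lead from the root to $s$, and from the children of $s$ to $t$ and to $\ell$. Use $r$ as the local routing. By $(*)$, both resulting routings lie in $F^t$. They differ only at $i$, which ends at $\ell$ in one and in $\mathcal L(t\circ r(i))$ in the other. ⋄

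Since $\mathcal L\setminus\mathcal L(t)$ is nonempty, Claim 1 shows that $\alpha'\in E^*(F)$. It also shows that $\alpha$ is determined by $\alpha'$ together with the $\kappa(|\mathcal L|-|\mathcal L(t)|)$ entries $\alpha_{i\ell}$ for which $i$ is trapped and $\ell\notin\mathcal L(t)$.

Conversely, choose any $\alpha'\in E^*(F)$ and any values for these entries. Complete $\alpha$ as follows. On $\mathcal L(t\circ\ell)$, give row $i$ the value $\alpha'_{i\ell}$. If $i$ is not trapped, give row $i$ outside $\mathcal L(t)$ the common value of row $i$ of $\alpha'$ on $X_i$.

Consider splits that produce a routing $\hat r\in F^t$, with local routing $r$. By $(*)$, we have $r\in F$, and the convex set of points reaching $t$ contains $\operatorname{conv}(T(r))$. So if $i$ does not reach $t$, then $r(i)\in X_i$. It follows that $\alpha_{i,\hat r(i)}=\alpha'_{i,r(i)}$ for every $i$, whether or not $i$ reaches $t$. Hence $\alpha(\hat r)=\alpha'(r)$ is constant, and $\alpha\in E(F^t)$.

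We have shown that $\dim E(F^t)=\dim E^*(F)+\kappa(|\mathcal L|-|\mathcal L(t)|)$. Now apply (6). □

**Corollary 1.** *Let (8) define a nontrivial facet of $W_d$. Its copy at the root defines a facet of $W_D$. Its copy at $t\ne1$ defines a facet if and only if no datapoint is trapped. For data in convex position, all its copies define facets.*

*Proof.* The space $E(F)$ is spanned by $E_0$ and $a$. Row $i$ of $a$ vanishes on $X_i$, so $E^*(F)=E(F)$ has dimension $N+1$. The first two statements follow from Theorem 3. For each $i$, the normalization and nontriviality give a routing $r\in F$ with $i\notin T(r)$. In convex position this implies $x^i\notin\operatorname{conv}(T(r))$, so $i$ is not trapped. □

The case $d=t=1$ is [11, Theorem 3]. We can now prove our main result.

**Theorem 4.** *Let $\pi=(I_L,I_R)\in\mathcal I$ have $n_{\rm ch}$ chords, of which $n_{\rm in}$ are inner, and let $\rho$ be its Radon point. For every $D\ge1$ and $t\in\mathcal B$, the face of $W_D$ defined by $\operatorname{sh}_t(\pi)\ge0$ has codimension*
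$$\begin{cases}1+n_{\rm ch}&\text{if }t=1,\\ 1+n_{\rm in}&\text{if }t\ne1\text{ and }\rho\text{ is not a datapoint},\\ 1+n_{\rm in}+|\mathcal L|-|\mathcal L(t)|&\text{if }t\ne1\text{ and }\rho\text{ is a datapoint}.\end{cases}$$
*In particular, at the root the inequality defines a facet if and only if $\pi$ has no chord. At any other branch node it defines a facet if and only if $|I_L|,|I_R|\ge2$ and $\pi$ has no inner chord.*

*Proof.* The inequality is the copy at $t$ of
$$\sum_{k\in I_L}w_{k2}+\sum_{k\in I_R}w_{k3}\le|I|-1,$$
which is normalized and defines the nontrivial face $F$ of Theorem 1. The case $t=1$ follows from Theorems 1 and 3.

Let $t\ne1$. A routing $r\in F$ of type $j$ has $\operatorname{conv}(T(r))=P_j$. By Lemma 4(4), $\kappa=1$ if $\rho$ is a datapoint, and $\kappa=0$ otherwise.

To compute $E^*(F)$, write $\alpha\in E(F)$ as $\gamma_0\alpha^0+\sum_m\gamma_m\alpha^m$ modulo $E_0$. For $k\in I$ we have $X_k\subseteq\{\omega(k)\}$, so row $k$ imposes no condition. The rows of datapoints outside $I$ that are not chords are already constant. For a chord $m$, parts 1 and 3 of Lemma 4 give
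$$2\in X_m\iff A_m\not\subseteq I_L,\qquad 3\in X_m\iff B_m\not\subseteq I_R.$$
Thus $|X_m|\le1$ if $m$ is inner, and no condition arises. If $m$ is not inner, then $X_m=\{2,3\}$, and the condition is $\gamma_m=0$. Hence $\dim E^*(F)=N+1+n_{\rm in}$, and Theorem 3 gives the formula. The facet criteria follow from the formula and Lemma 4(4). □

For example, take $I_L=\{(1,0),(0,2)\}$ and $I_R=\{(2,0),(0,1)\}$, with $(0,0)$ as the only other datapoint. The origin is a chord that is not inner. The shattering inequality therefore defines a facet at every branch node *except* the root. If the Radon point $(2/3,2/3)$ is added to the data, it defines a facet at no node.

Below the root, a singleton pair never gives a facet-defining shattering inequality. The convexity inequalities take its place.

**Theorem 5.** *Let $\pi=(C,\{q\})\in\mathcal I$ and let $s\ne1$ be a node. Then $\operatorname{cv}_s(C,q)\ge0$ defines a facet of $W_D$ if and only if $\pi$ has no chord.*

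*Proof.* Let $F$ be the face defined by the inequality. It is nonempty, since all the data may be sent to $s$. It is proper, since all the data may avoid $s$ and $|C|\ge2$.

If $m$ is a chord, both summands in Lemma 5(4) vanish on $F$. Written in the leaf variables, $\operatorname{cv}_s(A_m,m)$ and $\operatorname{cv}_s(C,q)$ then give two matrices in $E(F)\setminus E_0$ with different sets of nonconstant rows. So $F$ is not a facet.

Suppose there is no chord, and let $t$ be the parent of $s$. Let $F'$ be the face of the shattering inequality at $t$ that directs $C$ to $s$ and $q$ to its sibling. By (4), $F'\subseteq F$, and $w_{q\ell}=0$ on $F'$ for each leaf $\ell\notin\mathcal L(t)$. By Theorem 4,
$$\operatorname{codim}F'=1+|\mathcal L|-|\mathcal L(t)|.$$
It suffices to find, for each leaf $\ell\notin\mathcal L(t)$, a routing in $F$ that sends $q$ to $\ell$. Adding these routings to $F'$ one at a time raises the dimension each time, so $\operatorname{codim}F\le1$.

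Fix $j\in C$. A split in $G_j$ separates $C\setminus\{j\}$ from $\{j,q\}$. Use it, with the appropriate sign, at the lowest common ancestor of $\ell$ and $t$. Use constant splits elsewhere so that $C\setminus\{j\}$ reaches $s$ and $\{j,q\}$ reaches $\ell$. This routing has $\operatorname{cv}_s(C,q)=1-1=0$. □

**Corollary 2.** *In general position, a shattering inequality defines a facet if and only if $t=1$ or $|I_L|,|I_R|\ge2$, and every convexity inequality defines a facet. In convex position, every shattering inequality with $t\ne1$ defines a facet.*

*Proof.* General position excludes chords. Convex position excludes singleton pairs and inner chords. □

We call the facet-defining inequalities of Theorems 4 and 5 *circuit facets*. They can replace the shattering inequalities without weakening the linear relaxation.

**Corollary 3.** *Suppose that $w\in Q_D$ violates a given shattering inequality by $\eta>0$. Then $w$ violates some circuit facet by at least $\eta/p$. This facet can be chosen from a list of at most $p$ that depends only on the dataset and the given inequality and, for rational data, is computable in polynomial time. In particular, a routing is realizable if and only if it satisfies all circuit facets.*

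*Proof.* Start from $\operatorname{sh}_t(\pi)$ and rewrite every term that is not a circuit facet. For a shattering term at the root, use Lemma 5(1). For a shattering term below the root, use (4) if its pair is a singleton pair, and otherwise use Lemma 5(2) or 5(3) with an inner chord. For a convexity term, use Lemma 5(4). Set aside the nonnegative terms $1-w_{qt}$ produced by (4).

Give a term with circuit $I$ the weight $|I|-2\ge1$. Lemma 5 divides this weight between two terms, while (4) preserves it and turns a shattering term into a convexity term. The initial weight is at most $p$. After $O(p)$ steps, $\operatorname{sh}_t(\pi)$ is therefore a sum of at most $p$ left-hand sides of circuit facets and of terms nonnegative on $Q_D$. All the assertions follow. □

The next theorem shows that no other nontrivial facet can be built from a single circuit. Case 1 of its proof follows the principle that distant sets of forbidden vertices can be cut off independently; compare [3, Proposition 7].

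**Theorem 6.** *A nontrivial facet of $W_D$ is defined by a circuit facet inequality if and only if its support contains at most one circuit. In general position, the circuit facets thus give exactly the nontrivial facets whose support has at most $p+2$ datapoints.*

*Proof.* The support of a circuit facet is a circuit. For the converse we first prove a complete description.

*Claim 2.* If the dataset contains at most one circuit, then (1), (2) and (3) describe $W_D$.

*Proof of claim.* With no circuit, $W_D=Q_D$. If $I$ is the only circuit, each datapoint outside $I$ contributes a simplex factor to both polytopes. We may therefore assume $I=[N]$. Then $\mathcal I$ consists of one pair $(I_L,I_R)$ and its reverse.

*Case 1 ($|I_L|,|I_R|\ge2$).* Write $\tilde s$ for the sibling of $s\ne1$. The shattering inequalities are
$$\delta_s:=\sum_{k\in I_L}(1-w_{ks})+\sum_{k\in I_R}(1-w_{k\tilde s})\ge1\qquad(s\ne1).$$
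For $s\ne u$, either $\mathcal L(s)\cap\mathcal L(u)=\emptyset$ or $\mathcal L(\tilde s)\cap\mathcal L(\tilde u)=\emptyset$. Indeed, if $u$ is a proper descendant of $s$, then so is $\tilde u$. Accordingly, each point of $I_L$, or each point of $I_R$, contributes at least $1$ to $\delta_s+\delta_u$. Hence $\delta_s+\delta_u\ge2$ on $Q_D$.

It follows that a vertex of the polytope given by (1) and (2) is a vertex of $Q_D$ or of some $Q_D\cap\{\delta_s=1\}$. The function $\delta_s$ is integral at the vertices of $Q_D$ and changes by at most one along an edge. So no edge crosses the hyperplane $\delta_s=1$ strictly, and these sections are integral too.

*Case 2 (the sides are $C$ and $\{q\}$).* Let $w$ satisfy (1) and (3). We construct a random realizable routing with mean $w$. Put $\nu_s=\sum_{k\in C}w_{ks}$. Consider the fractional routings $w'$ of $C$ that satisfy
$$\lfloor\nu_s\rfloor\le\sum_{k\in C}w'_{ks}\le\lceil\nu_s\rceil\qquad\text{for every node }s.$$
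They form a network flow polytope with integer bounds: each $k\in C$ supplies one unit to the leaves, and the flow travels up the tree to the root. This polytope is integral. So the restriction of $w$ to $C$ is the mean of a random routing in which the number of points reaching $s$ is always $\lfloor\nu_s\rfloor$ or $\lceil\nu_s\rceil$. Consequently,
$$\Pr(\text{all of }C\text{ reaches }s)=\max\{0,\ \nu_s-|C|+1\}\le w_{qs},$$
where the inequality follows from (1) and (3).

Let $Z$ be the deepest node reached by all of $C$. For a set $U$ of nodes with topmost members $s_1,\dots,s_n$, we get
$$\Pr(Z\in U)\le\sum_{j=1}^n w_{q,s_j}=\sum_{\ell\in\bigcup_{s\in U}\mathcal L(s)}w_{q\ell}.$$
These are the supply–demand conditions for transporting the distribution of $Z$ to the distribution $(w_{q\ell})_{\ell\in\mathcal L}$, moving mass from $s$ only to $\mathcal L(s)$. By the max-flow min-cut theorem, we can route $q$ with the required distribution so that it always ends in $\mathcal L(Z)$. Then $q$ reaches every node that all of $C$ reaches. The routing satisfies (2) and is realizable. ⋄

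Now let $F$ be a nontrivial facet whose support $J$ contains at most one circuit. Write its inequality using only datapoints in $J$. Every split of the dataset $J$ can be perturbed to a split of the whole dataset, so the inequality is valid for the routing polytope of $J$.

By Claim 2 and Farkas' lemma, its slack is, modulo the equations in (1), a nonnegative combination of leaf variables and left-hand sides of (2) and (3) on $J$. There is no constant term, because $F$ is nonempty. All these terms are nonnegative on $W_D$, and none vanishes identically there, since $E(W_D)=E_0$. A term with a positive multiplier vanishes on $F$ and hence defines $F$. As $F$ is nontrivial, this term comes from (2) or (3), and it is a circuit facet. □

Finally, these results carry over to the MIP model. The next statement is a variant of [11, Theorem 4] in which $z$ is kept binary. It applies to every circuit facet and to every facet produced by Corollary 1.

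**Theorem 7.** *An inequality that defines a nontrivial facet of $W_D$ also defines a facet of the convex hull of the feasible set of (5).*

*Proof.* For a nontrivial face $F$ of $W_D$, let $\hat F$ be the convex hull of the feasible points $(w,c,z)$ with $w\in F$. Setting $z=0$ shows that $\hat F$ projects onto $F\times\Delta$, where $\Delta$ is the product of the label simplices. Given $i$ and $\ell$, choose a routing in $F$ that sends $i$ to $\ell$, and give $\ell$ the label $y^i$. Both $z=0$ and the unit vector in coordinate $(i,\ell)$ are then feasible. Hence
$$\dim\hat F=\dim F+\dim\Delta+N|\mathcal L|.$$
Apply this equality to the given facet and to $W_D$ itself. □
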